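# ASYMPTOTIC THEORY OF THE BRADLEY–TERRY MODEL WITH A BOUNDED MEAN NUMBER OF COMPARISONS PER SUBJECT

Claude

*Autonomous unpublished manuscript*

Existing entrywise theory for the Bradley–Terry model with $n$ subjects requires at least order $\log n$ comparisons per subject. With fewer, the maximum likelihood estimate typically does not exist, and in practice subjects are removed until it does. This paper studies the estimate on the largest strongly connected set of subjects when each pair is compared with probability $c/n$. The log merits are assumed to be bounded and to have a limiting empirical distribution, and $c$ is any constant above the threshold at which a positive fraction of the subjects is retained. The largest relative error is shown to be $n^{\gamma+o_p(1)}$, where $\gamma=\log 4/\{5\log(1/\lambda)\}$ and $\lambda<1$ is the growth rate of an explicit branching process. For $0<a<\gamma$, the number of fitted merits above $n^a$ is $n^{1-a/\gamma+o_p(1)}$. The estimates of fixed retained subjects are nevertheless tight and asymptotically independent. Their limit is the unique measurable solution, up to scale, of the likelihood equations on a random tree.

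*MSC2020 subject classifications.* Primary 62F12, 60F05; secondary 05C80, 62J15.

*Key words and phrases.* Bradley–Terry model, bounded mean degree, uniform error, local weak convergence, maximum likelihood estimation.

## 1. Introduction

What does a fitted rating mean when each player has played only a few matches? How far from the truth can the highest rating be? What happens to the estimates once the unbeaten and the winless players have been discarded? These questions arise whenever a network grows while the amount of data on each subject does not. In educational assessment, for example, a standard request is twenty comparisons per essay (Hamilton and Tawn (2024)).

Let subject $i$ have merit $u_i=e^{\theta_i}$, $i=1,\dots,n$. In the model of Zermelo (1929) and Bradley and Terry (1952), $i$ beats $j$ with probability

$$\frac{u_i}{u_i+u_j}=\sigma(\theta_i-\theta_j),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1.1}$$

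Suppose that each pair is compared once with probability $p_n$, independently of the other pairs.

Simons and Yao (1999) proved uniform consistency and asymptotic normality of the maximum likelihood estimate (MLE) for $p_n=1$. For bounded merit ratios, Han, Ye, Tan and Chen (2020) obtained uniform consistency when $np_n\ge(\log n)^3$. Chen, Gao and Zhang (2022) lowered this to $np_n\ge C\log n$, and Gao, Shen and Zhang (2023) proved normality at polylogarithmic sparsity. Han, Luo and Xu (2026) and Yang and Ma (2026) treat general graphs whose spectral gap is at least logarithmic. Fang et al. (2026) give a survey.

The order $\log n$ is necessary for the MLE to exist, but it does not stop the MLE from being used. Han et al. (2020), for instance, remove the players without a win or without a loss before fitting their tennis data. We study the cleaned MLE when $p_n=c/n$, so that the number of observations is proportional to the number of parameters. Individual merits cannot then be estimated consistently, and the task is to describe the errors. We determine the exact exponent of the uniform error and the limit law of the individual estimates. Both results assume bounded log merits with a limiting distribution, and both hold for every $c$ at which cleaning retains a positive fraction of the subjects. To our knowledge, neither was known for any fixed $c$.

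The analogous regime for logistic regression with Gaussian covariates was described by Sur and Candès (2019), by methods for dense designs. Cantwell and Moore (2022) approximate Bayesian rankings on sparse networks by belief propagation. The size of the retained set is known from the theory of random digraphs (Karp (1990), Bloznelis, Götze and Jaworski (2012)). The closest precedent for our uniform error is the work of Cai and Perarnau (2020), in which thin neighborhoods produce the smallest stationary probabilities of a random walk.

Our proofs borrow the use of level sets from Han et al. (2020), leave-one-out reasoning from Chen et al. (2019), and the objective method from Aldous and Steele (2004); see also Anantharam and Salez (2016). Truncated test functions like ours appear in Han, Luo and Xu (2026). Sprinkling and the extraction of an expander are standard in random graph theory.

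Section 2 states the results, Section 3 evaluates the constants, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. Main results

Throughout, $c>0$ and $B<\infty$ are fixed, the merits are nonrandom, and

$$p_n=\frac cn,\qquad \max_i|\theta_i|\le B,\qquad \frac1n\sum_{i=1}^n\delta_{\theta_i}\to\mu\quad\text{weakly}. \tag{2.1}$$

We write "whp" for "with probability tending to one." Draw an arc $i\to j$ when $i$ beats $j$, and call $i$ a *conqueror* of $j$. The MLE on a set of subjects exists and is unique up to scale exactly when the following holds (Zermelo (1929), Ford (1957)).

**CONDITION A.** The arcs within the set form a strongly connected digraph.

Let $\mathcal C$ be the largest strong component, taken to be empty in case of a tie. If repeated removal of unbeaten and winless subjects ends in a nonempty set satisfying Condition A, that set is $\mathcal C$. The *cleaned MLE* $\hat u_i=e^{\hat\theta_i}$ solves

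$$\sum_{j\in\mathcal C:\,i\to j}\sigma(\hat\theta_j-\hat\theta_i)=\sum_{j\in\mathcal C:\,j\to i}\sigma(\hat\theta_i-\hat\theta_j),\qquad i\in\mathcal C. \tag{2.2}$$

We fix the scale so that a subject of merit one would win half of its comparisons:

$$\sum_{i\in\mathcal C}\sigma(\hat\theta_i)=|\mathcal C|/2. \tag{2.3}$$

The limiting object is a Galton–Watson tree $\mathcal T$ with root $o$ and Poisson$(c)$ offspring. Its vertices have independent log merits with law $\mu$, and its edges are oriented independently by (1.1). The *core* consists of the vertices at which one infinite directed path ends and another starts. Given $\theta_o=x\in[-B,B]$, let $\alpha(x)$ and $\beta(x)$ be the respective probabilities of these two events at the root. They are the largest solutions of

$$\alpha(x)=1-e^{-c\int\sigma(y-x)\alpha(y)\mu(dy)},\qquad \beta(x)=1-e^{-c\int\sigma(x-y)\beta(y)\mu(dy)}. \tag{2.4}$$

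The root lies in the core with probability $\zeta=\int\alpha\beta\,d\mu$.

For a positive continuous function $w$, let $\rho(w)$ be the spectral radius of $f\mapsto\int\sigma(y-\cdot)w(y)f(y)\mu(dy)$. Since $\sigma(x-y)=e^{x-y}\sigma(y-x)$, the reversed kernel has the same spectral radius. Put

$$c_*=\frac1{\rho(1)},\qquad\lambda_+=c\rho(1-\alpha),\qquad\lambda_-=c\rho(1-\beta). \tag{2.5}$$

**LEMMA 1.** *Under (2.1), $|\mathcal C|/n\to\zeta$ in probability, and $\zeta>0$ if and only if $c>c_*$. If $c>c_*$, then $0<\lambda_\pm<1$, and for each $\varepsilon>0$ there is $\eta>0$ such that whp:*

1. *every other strong component has at most $\varepsilon n$ members;*
2. *after any $\eta n$ arcs are deleted, some strong component still contains all but $\varepsilon n$ members of $\mathcal C$.*

**REMARK 1.** The limit of $|\mathcal C|/n$ is the known result cited in Section 1. We include a proof because the robustness in part 2 is needed below.

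### 2.1. Uniform error

For $c>c_*$, define

$$\gamma_\pm=\frac{\log4}{5\log(1/\lambda_\pm)}. \tag{2.6}$$

**THEOREM 2.1.** *Assume (2.1) and $c>c_*$. Let $N(a)=|\{i\in\mathcal C:\hat u_i>n^a\}|$. If $a>\gamma_+$, then $N(a)=0$ whp. If $0<a<\gamma_+$, then*

$$\frac{\log N(a)}{\log n}\to1-\frac a{\gamma_+}\quad\text{in probability}. \tag{2.7}$$

*The limit is unchanged if one counts only subjects whose true log merit lies in a fixed open interval $I$ with $\mu(I)>0$. The same statements hold for $|\{i\in\mathcal C:\hat u_i<n^{-a}\}|$ with $\gamma_-$ in place of $\gamma_+$.*

**REMARK 2.** Although the true merits are bounded, the fitted merits follow a power law on polynomial scales. Weak subjects enter this tail with the same exponent as strong ones.

The constant in (2.6) has a simple source. Give the arc $i\to j$ the *weight* $\sigma(\hat\theta_j-\hat\theta_i)$. By (2.2), the wins and the losses of each subject have equal total weight. Suppose that $v$ has a single loss and heads five chains of wins, and that the members of these chains have no other loss in $\mathcal C$. Then one chain has weights at most $1/5$ throughout, so each of its links multiplies the fitted merit by at least $4$. Each link costs a factor $\lambda_+$ in probability, so five chains of length about $\log n/\{5\log(1/\lambda_+)\}$ occur somewhere in the network.

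The main work is to show that nothing does better. A deterministic inequality shows that five is the optimal number of chains. One must also exclude large branching regions across which the estimates drift upward. Concentration of individual scores cannot do this when the mean degree is bounded. We instead take the coordinatewise maximum of the estimates over many possible choices of the subjects beaten by a small set, and show that this maximum is still stable. This gives a leave-out bound strong enough for a union over all small connected sets.

**COROLLARY 1.** *Assume (2.1) and $c>c_*$. Then*

$$\max_{i\in\mathcal C}\frac{|\hat u_i-u_i|}{u_i}=n^{\gamma_++o_p(1)},\qquad\max_{i,j\in\mathcal C}\frac{\hat u_i/\hat u_j}{u_i/u_j}=n^{\gamma_++\gamma_-+o_p(1)}.$$

**COROLLARY 2.** *If all merits equal one, then $c_*=2$. For $c>2$, Corollary 1 holds with $\lambda_+=\lambda_-$ equal to the root in $(0,1)$ of $\lambda e^{-\lambda}=(c/2)e^{-c/2}$.*

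### 2.2. Limit distribution

On any locally finite digraph, define the *score* of a vector $\varphi$ by

$$s_i(\varphi)=\sum_{j:\,i\to j}\sigma(\varphi_j-\varphi_i)-\sum_{j:\,j\to i}\sigma(\varphi_i-\varphi_j).$$

This is the number of wins of $i$ minus its expectation under $\varphi$. With $d_i$ the number of comparisons of $i$, consider the iteration

$$\psi^{(0)}=0,\qquad\psi_i^{(k+1)}=\psi_i^{(k)}+\frac{s_i(\psi^{(k)})}{\max(d_i,1)}. \tag{2.8}$$

The value $\psi_i^{(k)}$ depends only on the results within distance $k$ of $i$. Write $\Psi_k$ for its value at the root of $\mathcal T$.

**THEOREM 2.2.** *Assume (2.1) and $c>c_*$. There are constants $m_k$ such that the following hold.*

*(i) On the event that $o$ is in the core, $\Psi_k-m_k$ converges in probability to a finite limit $\Phi$. Up to an additive constant and null sets, $\Phi$ is the only measurable function of the rooted directed tree, without its merits, whose values at the core vertices almost surely satisfy (2.2) on the core.*

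*(ii) With (2.8) run on the full data,*

$$\lim_{k\to\infty}\limsup_{n\to\infty}\frac1nE\sum_{i\in\mathcal C}\min\{1,|\hat\theta_i-\psi_i^{(k)}+m_k|\}=0. \tag{2.9}$$

*The empirical law of $(\theta_i,\hat\theta_i)_{i\in\mathcal C}$ converges weakly in probability to the law of $(\theta_o,\Phi)$ given that $o$ is in the core.*

*(iii) Fix $r$ and suppose that $\theta_i\to x_i$ for $i\le r$. Conditionally on $1,\dots,r\in\mathcal C$, the vector $(\hat\theta_1,\dots,\hat\theta_r)$ converges in distribution. The limit has independent coordinates, and the $i$th has the law of $\Phi$ given that $\theta_o=x_i$ and $o$ is in the core.*

**REMARK 3.** Part (iii) takes the place of asymptotic normality in this regime. By (2.9), a number of rounds of (2.8) that does not grow with $n$ reproduces all but a small fraction of the estimates to any fixed accuracy.

## 3. Numerical illustration

Table 1 evaluates (2.4)–(2.6) for equal merits. The entries are limiting constants, not simulation results.

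**TABLE 1.** *Retained fraction and error exponent for equal merits*

| $c$ | $\zeta$ | $\lambda_\pm$ | $\gamma_\pm$ |
|---|---|---|---|
| 3 | 0.3397 | 0.6258 | 0.591 |
| 4 | 0.6349 | 0.4064 | 0.308 |
| 6 | 0.8845 | 0.1786 | 0.161 |
| 10 | 0.9861 | 0.0349 | 0.083 |
| 20 | 0.9999 | 0.0005 | 0.036 |

With six comparisons per subject on average, cleaning retains about 88% of the subjects. The largest fitted ratio of two merits is then about $n^{0.32+o_p(1)}$, although every true ratio is one. The exponent diverges as $c\downarrow2$.

## 4. Discussion

Under (2.1) with $c>c_*$, a typical cleaned estimate is determined by nearby results and has a proper limit law. The extreme estimates come from rare chains of results and are wrong by an explicit power of $n$. We have not treated unbounded log merits, designs other than the Erdős–Rényi graph, or rates of convergence. The range $1\ll np_n\ll\log n$ is also outside our results. Theorem 2.1 suggests that $\Phi$ has an exponential upper tail with rate $1/\gamma_+$, but we do not prove this.

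## APPENDIX A: PROOF OF LEMMA 1

We first collect facts used in all the appendices. The letter $C$ denotes constants that may change from line to line.

*Independent arcs.* Include each arc $i\to j$ independently with probability $\pi_{ij}$, where

$$\frac{\pi_{ij}}{1-\pi_{ij}}=\frac{c\,\sigma(\theta_i-\theta_j)}{n-c}.$$

With probability bounded away from zero, no pair carries both arcs. Conditioning on that event gives our model. It therefore suffices to prove whp statements, and (2.9), for the digraph $G$ with independent arcs. Distances and the word "connected" ignore directions.

*Local structure.* Whp $G$ has at most $cn$ arcs and maximum degree at most $\Delta:=\log n$. Moreover, $G$ converges locally in probability to $\mathcal T$ (van der Hofstad (2024), Chapter 3). That is, the average over $i$ of a function of the ball of fixed radius about $i$ converges to its mean on $\mathcal T$, provided the function is continuous in the merits and polynomially bounded in the size of the ball. By the Cauchy–Schwarz inequality, for any $R$ and $\varepsilon$ there is $\eta>0$ such that whp

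$$\text{any }\eta n\text{ vertices have at most }\varepsilon n\text{ vertices and arcs within distance }R. \tag{A.1}$$

The expected number of $m$-sets spanning more than $(1+\eta)m$ arcs is at most $\{C(m/n)^\eta\}^m$ for $m\le(\log n)^3$. Hence, for each $\eta>0$, whp

$$\text{every set }T\text{ with }|T|\le(\log n)^3\text{ spans at most }(1+\eta)|T|\text{ arcs}. \tag{A.2}$$

*Branching processes.* Following only wins, or only losses, from $o$ gives a multitype Poisson branching process. Its kernel becomes symmetric when $\mu$ is reweighted by $e^{\mp y}$. By Sections 5 and 6 of Bollobás, Janson and Riordan (2007), the survival probabilities are the largest solutions of (2.4), are positive exactly when $c>c_*$, and are left continuous in $c$.

Our kernels are positive and continuous, so by Jentzsch's theorem each spectral radius has a positive continuous eigenfunction on $[-B,B]$. If the growth rate $r$ exceeds one, weighting the individuals of generation $R$ by this eigenfunction and dividing by $r^R$ gives an $L^2$-bounded martingale. Its limit is positive with probability bounded below uniformly in the initial type. By Lévy's zero–one law, it is positive almost surely on survival. Thus the generation sizes satisfy

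$$EZ_R^2\le Cr^{2R},\qquad\liminf_{R\to\infty}Z_R/r^R>0\quad\text{almost surely on survival}. \tag{A.3}$$

PROOF OF LEMMA 1. Let $V_R$ be the set of vertices at which a directed path of length $R$ starts and another ends. Then $|V_R|/n\to\zeta_R$ in probability, and $\zeta_R\downarrow\zeta$. Any strong component with more than $\Delta^{R+1}$ members lies in $V_R$. This settles the case $c\le c_*$.

Let $c>c_*$. The operator defining $\lambda_+$ maps $\alpha/(1-\alpha)$ to $-\log(1-\alpha)$, which is smaller by a factor bounded away from one. Hence $\lambda_+<1$, and likewise $\lambda_-<1$.

We claim that for each $\varepsilon$ and all large $R$ there is $\eta>0$ with the following property. Whp, after any $\eta n$ arcs are deleted, there is a directed path from $S$ to $S'$ for all $S,S'\subset V_R$ of size at least $\varepsilon n$.

*Step 1.* Write $G=G_1\cup G_2$ with $G_1,G_2$ independent. Here $G_1$ has arc probabilities $(1-\delta)\pi_{ij}$ and $G_2$ has arc probabilities at least $\delta\pi_{ij}$. Choose $\delta$ so small that $r=(1-\delta)c/c_*>1$ and the core probability for $G_1$ exceeds $\zeta-\varepsilon/4$.

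Let $\Gamma^+(i)$ be the set of ends of directed paths of length $R$ from $i$ in $G_1$, and define $\Gamma^-(i)$ by reversing the arcs. Call $i$ *rich* if both sets have at least $br^R$ members. By (A.3), we can fix $b>0$ so that for all large $R$, whp, all but $\varepsilon n/2$ members of $V_R$ are rich and $\sum_j|\Gamma^\pm(j)|^2\le Cr^{2R}n$.

*Step 2.* If $\eta$ is small enough in terms of $R$, then by (A.1) the set $S$ contains a set $S_0$ of at least $\varepsilon n/4$ rich vertices at distance more than $R$ from all deleted arcs. Starting from $A=\emptyset$, keep adding to $A$ a set $\Gamma^+(i)$, $i\in S_0$, that contributes at least $br^R/2$ new vertices. This stops after at most $2n/(br^R)$ steps. At that point

$$\frac{\varepsilon n}4\cdot\frac{br^R}2\le\sum_{i\in S_0}|\Gamma^+(i)\cap A|\le\sum_{j\in A}|\Gamma^-(j)|\le(Cn|A|)^{1/2}r^R.$$

So $|A|\ge a_1n$, where $a_1>0$ does not depend on $R$. Construct $A'$ from $S'$ in the same way, using $\Gamma^-$.

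*Step 3.* Given $G_1$, there are at most $e^{\omega_Rn}$ possible pairs $(A,A')$, where $\omega_R\to0$. For each pair, $G_2$ has at least $a_2n$ arcs from $A$ to $A'$ except with probability $e^{-a_3n}$, where $a_2,a_3>0$ do not depend on $R$. Take $R$ large and then $\eta<a_2$. One of these arcs survives the deletion, which proves the claim.

Now order the strong components of the remaining graph so that arcs between them point forward. By the claim, an initial segment and a disjoint final segment cannot both contain $\varepsilon n$ members of $V_R$. So one component contains all but $2\varepsilon n$ members of $V_R$. Since $\varepsilon$ is arbitrary and large components lie in $V_R$, the lemma follows. □

The proof shows that $V_R$ approximates $\mathcal C$ as $R\to\infty$. Hence local convergence remains valid for functions that also depend on membership of $\mathcal C$, which in the limit becomes membership of the core.

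## APPENDIX B: PROOF OF THE UNIFORM ERROR

Assume $c>c_*$. We extend $\hat\theta$ to all subjects as follows. On every other strong component use its own MLE, and shift these components along a topological order until each arc between components has weight at most $n^{-3}$. Then the score in the full graph satisfies

$$|s_i(\hat\theta)|\le1/n\quad\text{for all }i. \tag{B.1}$$

Five lemmas are needed. They are proved after the theorem.

**LEMMA 2.** *For each $\varepsilon>0$ there are $K,h>0$ such that whp some $W\subset\mathcal C$ has the following properties:*

1. *$|\mathcal C\setminus W|\le\varepsilon n$;*
2. *$d_i\le K$ and $|\hat\theta_i|\le K$ for all $i\in W$;*
3. *each $S\subset W$ with $|S|\le|W|/2$ is joined to $W\setminus S$ by at least $h|S|$ arcs, counted in both directions.*

**LEMMA 3.** *In any finite digraph, let $W$ satisfy property 3 of Lemma 2, and let $d_i\le K$ and $|\varphi_i|\le K$ on $W$. For any vector $\psi$, put $F=\sum_i\{s_i(\varphi)-s_i(\psi)\}_+$, and let $m$ be a median of $\psi-\varphi$ on $W$. Then, for $0<t\le1$,*

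$$|\{i\in W:|\psi_i-\varphi_i-m|\ge t\}|\le AF/t,$$

*where $A$ depends only on $K$ and $h$.*

**LEMMA 4.** *For any $a,\eta>0$ there are $K_1,R$ such that whp the following holds. Every connected set $T$ with $a\log n\le|T|\le(\log n)^3$ has at most $\eta|T|$ arcs $x\to y$, with $x\in T$ and $y\notin T$, for which $y$ starts a directed walk of length $R$ inside $\{i\in\mathcal C:\hat\theta_i>K_1\}$.*

Given a spanning tree of a connected set $T\subset\mathcal C$, call a vertex *regular* if it has exactly one win and one loss in the tree and no conqueror in $\mathcal C\setminus T$. Call $T$ *$\eta$-thin* if some spanning tree has at most $\eta|T|$ irregular vertices.

**LEMMA 5.** *For each $\varepsilon>0$ there are $\eta>0$ and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that, for large $n$ and all $m\le(\log n)^3$, the number $X_m$ of $\eta$-thin sets of size $m$ satisfies $E[X_m1_{\mathcal E_n}]\le n(\lambda_+e^\varepsilon)^m$.*

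**LEMMA 6.** *If $\delta\ge0$, $\ell_1,\dots,\ell_k>0$ and $\sum_j\sigma(-\ell_j)\ge1-\delta$, then $\sum_j1/\ell_j\ge5/\log4-5\delta$.*

Given $\varepsilon<\zeta/10$ and the corresponding $K,h$, call a graph *typical* if:

- its degrees are at most $\Delta$;
- $|\mathcal C|\ge(\zeta-\varepsilon)n$, and its other strong components have at most $\varepsilon n$ members;
- deleting any $\sqrt n$ arcs leaves a strong component containing all but $\varepsilon n$ members of $\mathcal C$;
- it has a set $W$ as in Lemma 2, chosen by a fixed rule.

Thus $G$ is typical whp. If two typical graphs differ in at most $\sqrt n$ arcs, their intersection has a strong component of size at least $(\zeta-2\varepsilon)n$, and this lies in the largest component of each. Their sets $W,W'$ therefore satisfy

$$|W\cap W'|\ge(\zeta-4\varepsilon)n. \tag{B.2}$$

### B.1. Proof of Theorem 2.1

Reversing all arcs and negating all log merits exchanges the two tails, so we treat only the upper one.

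**Upper bound.** Fix $a>0$ and a small $\varepsilon>0$ with $\lambda_+e^\varepsilon<1$. Choose $\eta\le\varepsilon$ so that Lemma 5 applies to $20\eta$-thin sets, which we now simply call thin. Take $K_1,R$ from Lemma 4 and put

$$\tau=(\log n)^{-5},\qquad K_2=K_1+(\log\log n)^2,\qquad m_0=(\log n)^{3/2}.$$

We work on the intersection of $\mathcal E_n$ with the events that the degrees are at most $\Delta$, that (A.2) and Lemma 4 hold, and that no thin set has size in $[m_0,(\log n)^3]$. This has probability tending to one. Only arcs within $\mathcal C$ are considered. An arc is *heavy* if its weight is at least $\tau$.

Order $\mathcal C$ by decreasing $\hat\theta$, breaking ties arbitrarily. Let $U$ be an initial segment contained in $\{\hat\theta>K_2\}$, and let $v\in U$. Define $T(v,U)$ as the set reached from $v$, without leaving $U$, by repeatedly moving either to a conqueror or along a heavy win. This set is connected.

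*Step 1: if $T=T(v,U)$ has size in $[a\log n,(\log n)^3]$, then it is thin.* Consider an arc $x\to y$ leaving $T$ with weight at least $\tau/\Delta$. By (2.2), $y$ has a win of weight at least $\tau/\Delta^2$, the loser of that comparison has a win of weight at least $\tau/\Delta^3$, and so on. Along an arc of weight $q$, the value $\hat\theta$ falls by at most $\log(1/q)$. The total fall over the first $R+1$ arcs is thus $O(\log\log n)$, and the walk stays above $K_1$. By Lemma 4, at most $\eta|T|$ such arcs leave $T$.

The wins of $T$ over $\mathcal C\setminus T$ therefore have total weight at most $(\eta+\tau)|T|\le2\eta|T|$. Summing (2.2) over $T$ gives the same bound for its losses to $\mathcal C\setminus T$. A conqueror outside $T$ lies outside $U$, so each such loss has weight at least $1/2$. Hence there are at most $4\eta|T|$ of them. Every vertex has a loss in $\mathcal C$, so all but $4\eta|T|$ vertices of $T$ have a loss inside $T$ and none outside.

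By construction, every vertex of $T$ other than $v$ has a win inside $T$ or a heavy loss. In the second case it has a win of weight at least $\tau/\Delta$. So all but $\eta|T|+1$ vertices have a win inside $T$.

By (A.2), at most $5\eta|T|$ vertices have two or more losses inside $T$, and at most $3\eta|T|$ have two or more wins inside $T$. A spanning tree omits at most $\eta|T|+1$ arcs. In total at most $20\eta|T|$ vertices are irregular.

*Step 2: every $T(v,U)$ has size less than $m_0$.* Otherwise, take a shortest $U$ for which some $T(v,U)$ has size at least $m_0$, and let $x$ be the last vertex of $U$. Then $T(v,U)$ is covered by $\{x\}$ and at most $\Delta+1$ sets $T(y,U\setminus\{x\})$, where $y$ is $v$ or a neighbor of $x$. Its size is at most $(\Delta+1)m_0+1\le(\log n)^3$. By Step 1 it is thin, which is a contradiction.

*Step 3: a large estimate requires a large set.* Suppose that $\hat\theta_v>a\log n$. For $K_2\le t<\hat\theta_v$, let $T_t=T(v,\{\hat\theta>t\})$. For an arc $e$ between $i$ and $j$, put $\ell_e=|\hat\theta_i-\hat\theta_j|$.

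Let $E_t$ consist of the losses of $T_t$ to $\mathcal C\setminus T_t$ and its heavy wins over $\mathcal C\setminus T_t$. Each of these arcs has its inner end above $t$ and its outer end at or below $t$. A loss has weight $1-\sigma(-\ell_e)$ and a win has weight $\sigma(-\ell_e)$. There is at least one loss, because $\mathcal C$ is strongly connected. Summing (2.2) over $T_t$ gives

$$\sum_{e\in E_t}\sigma(-\ell_e)\ge1-\Delta m_0\tau.$$

Discard the arcs with $\ell_e>\log(1/\tau)$, which costs at most another $\Delta m_0\tau=o(1)$, and call the rest $E_t'$. By Lemma 6, uniformly in $t$,

$$\sum_{e\in E'_t}\frac1{\ell_e}\ge\frac5{\log4}-o(1). \tag{B.3}$$

If $t\ge K_2+\log(1/\tau)$, every arc of $E'_t$ has both ends in $T_{K_2}$. A given arc $e$ belongs to $E'_t$ only for $t$ in an interval of length $\ell_e$. Integrating (B.3) and using (A.2), we obtain

$$(1+\eta)|T_{K_2}|\ge\Big(\frac5{\log4}-o(1)\Big)\{a\log n-K_2-\log(1/\tau)\}.$$

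Thus $|T_{K_2}|\ge m_1:=(1-2\varepsilon)5a\log n/\log4$. Since $m_1\ge a\log n$, Steps 1 and 2 show that $T_{K_2}$ is thin.

Consequently $N(a)\le\sum_{m_1\le m\le m_0}mX_m$. By Lemma 5, the expectation of the right side on $\mathcal E_n$ is at most $n^{1-a/\gamma_++O(\varepsilon)}$. Markov's inequality gives the upper bound in (2.7), and also gives $N(a)=0$ whp when $a>\gamma_+$.

**Lower bound.** Let $0<a<a+2\varepsilon<\gamma_+$ and $L=\lceil(a+\varepsilon)\log n/\log4\rceil$. The *list* of a subject is its set of conquerors. Different lists are independent. A subject is *seen* once it has been a starting point below or has appeared in a revealed list.

*Step 1: chains.* Follow conquerors from a root for $L$ generations. Call the resulting tree a *stalk* if generation $L$ has exactly one member and the total size is at most $RL+1$, where $R$ is a new large constant. The root is its *base*, the last member is its *tip*, and the path between them is its *spine*.

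In the branching process, we get a stalk if each of the first $L-R$ spine vertices has a family of size at most $R$ off the spine, counting itself, and the next $R$ have no offspring off the spine. By Dini's theorem, the probability that a family has size at most $R$ tends to $1-\alpha(x)$ uniformly in the initial type $x$. Summing over the unique spine and using the positive eigenfunction, a stalk has probability at least $C^{-1}(\lambda_+e^{-\varepsilon'})^L$. Here $\varepsilon'$ is arbitrarily small when $R$ is large.

In $G$, make $\lfloor n/(\log n)^3\rfloor$ attempts. Each starts from an unseen subject and reveals the lists of generations $0,\dots,L-1$. It is abandoned if a seen subject reappears or the size limit is exceeded. Whp only $o(n)$ subjects are ever seen.

While this is so, each tree shape with $m$ vertices arises with conditional probability at least $(1-o(1))^m$ times its branching probability. To see this, round the log merits to a grid of width $w$. The product of arc and nonarc probabilities changes by a factor $e^{O(wm)}$, and each cell $J$ with $\mu(J)>0$ and $\mu$-null boundary has $(1+o(1))n\mu(J)$ unseen members. Then let $w\to0$.

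Since $\lambda_+^L=n^{-(a+\varepsilon)/(5\gamma_+)+o(1)}$, whp we obtain

$$M=\lceil n^{1-(a+2\varepsilon)/(5\gamma_+)}\rceil$$

disjoint stalks. The lists of their tips are still unrevealed.

*Step 2: joining five chains.* Reveal the lists of the $M$ tips. For each unseen $v$ with $\theta_v\in I$, a given list equals $\{v\}$ with probability at least $1/(Cn)$. There are order $n$ such $v$, while $M=o(n)$ and $M^5/n^4\to\infty$. The second moment method for occupancy counts shows that whp at least order $M^5/n^4$ of these $v$ are the sole conqueror of five tips.

Reveal the lists of these $v$ in turn. Each consists of a single unseen subject $w$ with conditional probability bounded below. Let $O$ be the set of subjects still unseen afterwards, so that $|O|=n-o(n)$.

Fix integers $D_1,D_2$. For each configuration of five stalks with its $v$ and $w$, reveal the arcs into $w$ from outside $O$, the number of arcs from $O$ to $w$, and the number of arcs from each base to $O$. Call the configuration *complete* if $w$ has exactly $D_1$ conquerors, all in $O$, and each base has exactly $D_2$ wins in $O$. These events are conditionally independent, with probabilities bounded below. So whp there are at least $C^{-1}n^{1-(a+2\varepsilon)/\gamma_+}$ complete configurations.

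*Step 3: the bases are not low.* Fix $j$ and consider the $j$th complete configuration. Reveal all of $G$ except the ends in $O$ of its $D_1+5D_2$ counted arcs. Let $G^-$ be $G$ without these arcs. Obtain $\tilde G$ by resampling their ends from the conditional law. Then $\tilde G$ has the law of $G$. Whp both graphs are typical, with the parameter in that definition fixed at $\zeta/20$. Let $K,A$ be the corresponding constants, and let $\tilde\theta,\tilde W$ belong to $\tilde G$. Take $D_1,D_2>K$. Then $\tilde W$ contains neither $w$ nor a base, so it keeps its expansion in $G^-$.

In either graph, the only arc entering the union of the five stalks and $\{v\}$ is $w\to v$. By (B.1), the arcs leaving that union have total weight at most $2$. The arcs into $w$ have total weight at most $D_1$. Hence the scores of $\hat\theta$ and $\tilde\theta$ in $G^-$ both have $\ell_1$ norm at most $2D_1+5$.

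By Lemma 3, $\hat\theta-\tilde\theta$ is within $1$ of a constant on all but $A(2D_1+5)$ vertices of $\tilde W$. By (B.2), that constant has absolute value at most $2K+1$. Therefore

$$\hat\theta_i\ge-3K-2\quad\text{for all but }A(2D_1+5)\text{ vertices }i\in\tilde W. \tag{B.4}$$

Let $\mathcal C^-$ be the largest strong component of $G^-$. Typicality gives $\mathcal C^-\subset\mathcal C$ and $|\tilde W\cap\mathcal C^-|\ge\zeta n/2$. Given $\tilde G$ and the revealed information, the hidden ends in $G$ are independent draws from $O$ with point probabilities of order $1/n$, conditioned to be distinct within each of the six groups.

Given $\delta>0$, choose $D_1$ large and then $D_2$ large. With probability at least $1-\delta-o(1)$, uniformly in $j$, the subject $w$ has a conqueror in $\mathcal C^-$, and each base beats more than $A(2D_1+5)$ members of $\tilde W\cap\mathcal C^-$. Then $w$, $v$ and the five spines lie in $\mathcal C$. By (B.4), each base beats some $z\in\mathcal C$ with $\hat\theta_z\ge-3K-2$.

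*Step 4: conclusion.* A stalk vertex off the spine can be reached only from other such vertices, so it is not in $\mathcal C$. Thus $v$ and each spine vertex have exactly one loss in $\mathcal C$. By (2.2), one of the five arcs from $v$ to a tip has weight at most $1/5$. By induction, so does each arc of that spine and each win of its base in $\mathcal C$. Along each of these arcs $\hat\theta$ falls by at least $\log4$. Hence

$$\hat\theta_v\ge L\log4-3K-2>a\log n.$$

By Markov's inequality, with probability at least $1-2\delta-o(1)$ this holds for at least half of the first $C^{-1}n^{1-(a+2\varepsilon)/\gamma_+}$ complete configurations. Since $\varepsilon$ and $\delta$ are arbitrary, the theorem is proved. □

### B.2. Proof of Lemma 2

We may assume $\varepsilon<\zeta/10$. By Lemma 1, there is $\eta>0$ such that whp

$$\text{at least }\eta n\text{ arcs go from }S\text{ to }\mathcal C\setminus S\quad\text{if }S\subset\mathcal C\text{ and }|S|,|\mathcal C\setminus S|>\varepsilon n. \tag{B.5}$$

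Comparing the likelihood at $\hat\theta$ with that at $0$ gives, with sums over arcs in $\mathcal C$,

$$\sum_{i\to j}(\hat\theta_j-\hat\theta_i)_+\le\sum_{i\to j}\log(1+e^{\hat\theta_j-\hat\theta_i})\le cn\log2.$$

Apply (B.5) to $S=\{\hat\theta\le t\}$ and integrate over $t$. It follows that all but $2\varepsilon n$ of the estimates lie in an interval of length $c/\eta$. By (2.3), this interval meets $[-1,1]$.

This holds for every $\varepsilon$. Using (A.1), we can therefore choose $K$ so that, with $W_0=\{i\in\mathcal C:d_i\le K,|\hat\theta_i|\le K\}$, the set $\mathcal C\setminus W_0$ has at most $\varepsilon n$ vertices and meets at most $\eta n/2$ arcs.

Put $h=\eta/4$. Let $S_0\subset W_0$ be a largest set, possibly empty, of size at most $2|W_0|/3$ that is joined to $W_0\setminus S_0$ by at most $h|S_0|$ arcs. Fewer than $\eta n$ arcs join it to $\mathcal C\setminus S_0$, so $|S_0|\le\varepsilon n$ by (B.5). Take $W=W_0\setminus S_0$. If some $S$ violated property 3, then $S_0\cup S$ would contradict the choice of $S_0$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. □

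### B.3. Proof of Lemma 3

Put $f=\min\{(\psi-\varphi-m)_+,t\}$. Then

$$tF\ge\sum_if_i\{s_i(\varphi)-s_i(\psi)\}=\sum_{i\to j}(f_i-f_j)\{\sigma(\psi_i-\psi_j)-\sigma(\varphi_i-\varphi_j)\}.$$

Every term on the right is nonnegative. For an arc inside $W$, the term is at least $\sigma'(2K+1)(f_i-f_j)^2$.

The function $f$ is positive on at most half of $W$. Applying property 3 to the level sets of $f^2$, with all sums inside $W$, gives

$$h\sum_if_i^2\le\sum_{i\to j}|f_i^2-f_j^2|\le\Big\{\sum_{i\to j}(f_i-f_j)^2\Big\}^{1/2}\Big\{2K\sum_if_i^2\Big\}^{1/2}.$$

Hence $t^2|\{i\in W:f_i=t\}|\le2KtF/\{h^2\sigma'(2K+1)\}$. Scores sum to zero, so $F=\|s(\varphi)-s(\psi)\|_1/2$, and the lower tail is handled in the same way. □

### B.4. Proof of Lemma 4

*Step 1: constants.* Let $\varepsilon_1>0$, to be fixed in Step 3. If an infinite directed path from $o$ avoids the core, then no infinite directed path ends at any of its vertices. The expected number of paths of length $R$ from $o$ with the latter property is $O(\lambda_+^R)$. So almost surely no infinite directed path from $o$ avoids the core. By König's lemma and local convergence, we can choose $R$ so that whp

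$$\text{at most }\varepsilon_1n\text{ vertices start a directed walk of length }R\text{ that avoids }\mathcal C. \tag{B.6}$$

By (A.1), we can then choose the parameter $\varepsilon$ of typicality so that whp

$$\text{at most }\varepsilon_1n\text{ vertices lie within distance }R\text{ of }\mathcal C\setminus W. \tag{B.7}$$

Call a typical graph *good* if it satisfies (B.6) and (B.7). Put $K_1=3K+3$.

*Step 2: a deterministic bound.* Fix $T$ with $|T|\le(\log n)^3$, and fix all arcs except those from $T$ to its complement. Let $G_\omega$ range over the good completions, with extended estimates $\hat\theta^\omega$. Suppose there is one, say $G_0$, with set $W_0$. We claim that

$$H=\{i\in W_0:\hat\theta^\omega_i>K_1\text{ for some }\omega\}\quad\text{satisfies}\quad|H|\le\sqrt n. \tag{B.8}$$

Each $G_\omega$ differs from $G_0$ in at most $2\Delta|T|$ arcs. Lemma 3 in $G_0$, together with (B.2), gives $\hat\theta^\omega-\hat\theta^0\le2K+2$ on all but $n^{1/4}$ vertices of $W_0$.

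Suppose that (B.8) fails. Choose $\lceil\sqrt n\rceil$ members of $H$ and a completion witnessing each. Let $\psi$ be the coordinatewise maximum of the corresponding estimates. Then $\psi-\hat\theta^0\le2K+2$ on all but $2n^{3/4}$ vertices of $W_0$, so its median on $W_0$ is at most $2K+2$.

Write $s^\omega$ for the score in $G_\omega$. Let $i\notin T$, and let $\omega$ attain the maximum at $i$. The score at $i$ increases when the other coordinates increase, and it increases when a loss of $i$ is removed. Adding a loss lowers it by at most one. Therefore

$$s_i^0(\psi)\ge s^0_i(\hat\theta^\omega)\ge s_i^\omega(\hat\theta^\omega)-|\{x\in T:x\to i\text{ in }G_0\}|.$$

For $i\in T$, we have $s_i^0(\psi)\ge-\Delta$. By (B.1),

$$\sum_i\{s_i^0(\hat\theta^0)-s^0_i(\psi)\}_+\le2+2\Delta|T|.$$

This bound does not depend on the number of completions used. Lemma 3 now gives $\psi\le K_1$ on all but $O((\log n)^4)$ vertices of $W_0$. This contradicts the choice of $\psi$ and proves (B.8).

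Let $Z$ consist of the vertices that, in $G_0$, are counted in (B.6) or (B.7) or lie within distance $R$ of $T\cup H$. Then $|Z|\le3\varepsilon_1n$ for large $n$. Consider a walk as in the lemma, in any good completion. Until it meets $T$, it is also a walk in $G_0$. So it meets $T$, or meets $H$, or meets $\mathcal C(G_0)\setminus W_0$, or avoids $\mathcal C(G_0)$. In every case it starts in $Z$. If there is no good completion, put $Z=\emptyset$.

*Step 3: the union bound.* Both $Z$ and the event that $T$ is connected are determined by the fixed arcs. If $|T|=m$, the conditional probability of more than $\eta m$ arcs from $T$ to $Z\setminus T$ is at most $(6ec\varepsilon_1/\eta)^{\eta m}$. By Cayley's formula, the expected number of connected $m$-sets is at most $n(2ec)^m$. Choose $\varepsilon_1$ so small that the product of these bounds is at most $ne^{-2m/a}$. Its sum over $m\ge a\log n$ tends to zero, and $G$ is good whp. □

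### B.5. Proof of Lemma 5

Let $Y(T)$ be the set of vertices reachable in $G-T$ from a strong component of $G-T$ with at least $\zeta n/2$ members. It is independent of the arcs meeting $T$. Whp every such component lies in $\mathcal C$. In that case, any member of $Y(T)$ that beats a member of $T\subset\mathcal C$ also lies in $\mathcal C$.

We claim that whp, for all $T$ with $|T|\le(\log n)^3$ and all $x\in T$,

$$\sum_{y\in Y(T)}\pi_{yx}\ge-\log\{1-\alpha(\theta_x)\}-\varepsilon/4. \tag{B.9}$$

If an infinite directed path ends at $o$, then almost surely $o$ is reachable from the core. Indeed, the vertices of such a path have independent chances, bounded below, of starting an infinite directed path elsewhere. So the probability that $o$ is reachable from the core in at most $R$ steps, given $\theta_o=y$, increases to $\alpha(y)$.

By Lemma 1 and (A.1), $Y(T)$ contains all but $o_p(n)$ of the vertices reachable from $\mathcal C$ in at most $R$ steps, uniformly in $T$. Local convergence, equicontinuity of the kernel and (2.4) now give (B.9). Let $\mathcal E_n$ be the event that (B.9) holds for all such $T$ and $x$, and that all strong components other than $\mathcal C$ have fewer than $\zeta n/2$ members.

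Fix a labeled oriented tree on $T$ and a designated set of regular vertices. Conditioning on $G-T$ shows that the probability that they witness thinness and that $\mathcal E_n$ holds is at most

$$\prod_{i\to j\text{ in the tree}}\pi_{ij}\prod_{x\text{ regular}}e^{\varepsilon/4}\{1-\alpha(\theta_x)\}.$$

If there are $k$ irregular vertices, the tree splits into $k-1$ directed paths with regular interiors. Sum over the labels, starting from one irregular vertex and treating one path at a time. By the eigenfunctions for $\lambda_+$ in the two directions and (2.1), a path with $j$ interior vertices contributes at most $C(\lambda_+e^{\varepsilon/2})^j$ for large $n$. The total for one shape is thus at most $nC^k(\lambda_+e^{\varepsilon/2})^m$.

A shape is specified by a tree on $k$ vertices and by the orientations and lengths of its paths. There are at most $8^k\binom mk$ shapes. For small $\eta$, we have $\sum_{k\le\eta m}(8C)^k\binom mk\le e^{\varepsilon m/2}$, which proves the lemma. □

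### B.6. Proof of Lemma 6

Put $x_j=\sigma(-\ell_j)\in(0,1/2)$ and $g(x)=1/\log\{(1-x)/x\}$, so that $g(x_j)=1/\ell_j$. Then

$$g'=\frac{g^2}{x(1-x)},\qquad g''=\frac{g^2(2g-1+2x)}{x^2(1-x)^2}.$$

Thus $g$ is convex on $[0.1,0.5)$. On $(0,0.1]$ the ratio $g(x)/x$ is decreasing, so $g(x)\ge10x/\log9>4.5x$ there.

The tangent to $g$ at $1/5$ has slope $3.25\ldots$ and positive intercept. If at least five of the $x_j$ exceed $0.1$, bound those terms by this tangent and the others by $g'(1/5)x_j$. This gives $\sum_jg(x_j)\ge5g(1/5)-5\delta$.

The tangent at $1/4$ has slope $4.41\ldots$ and negative intercept. If at most four of the $x_j$ exceed $0.1$, the same argument with this tangent gives $\sum_jg(x_j)\ge4g(1/4)-5\delta$.

Finally, $4g(1/4)=4/\log3>5/\log4=5g(1/5)$, because $4^4>3^5$. □

## APPENDIX C: PROOF OF THE LIMIT DISTRIBUTION

PROOF OF THEOREM 2.2. *Step 1: the iteration has a small score.* Let $\mathcal L(\varphi)=\sum_{i\to j}\log(1+e^{\varphi_j-\varphi_i})$ on the full graph, and let $D=\operatorname{diag}\{\max(d_i,1)\}$. Then $s=-\nabla\mathcal L$ and $0\preceq\nabla^2\mathcal L\preceq D/2$. Hence $Q_k=s(\psi^{(k)})^\top D^{-1}s(\psi^{(k)})$ is nonincreasing, and

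$$\mathcal L(\psi^{(k+1)})\le\mathcal L(\psi^{(k)})-\tfrac34Q_k.$$

Whp there are at most $cn$ arcs, so that $\mathcal L(0)\le cn\log2$ and $Q_k\le cn/k$. The Cauchy–Schwarz inequality gives

$$\|s(\psi^{(k)})\|_1\le cn\sqrt{2/k}. \tag{C.1}$$

*Step 2: proof of (ii).* Define $m_k$ by $E[\sigma(\Psi_k-m_k)\mid o\in\text{core}]=1/2$. Fix $\varepsilon>0$. By Lemmas 2 and 3, (B.1) and (C.1), the following holds whp for each large $k$: there is a number $m$ such that $|\psi_i^{(k)}-\hat\theta_i-m|<\varepsilon$ for all but $2\varepsilon n$ members of $\mathcal C$.

Local convergence and the definition of $m_k$ then give

$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\sigma(\hat\theta_i+m-m_k)=\frac12+O(\varepsilon).$$

By Lemma 2, at least half of the estimates lie in a bounded interval that does not depend on $\varepsilon$. Comparison with (2.3) forces $m-m_k=O(\varepsilon)$. This proves (2.9).

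Apply (2.9) for two values of $k$ and let $n\to\infty$. It follows that $\Psi_k-m_k$ is Cauchy in probability on the event that $o$ is in the core. Let $\Phi$ be its limit. Local convergence for fixed $k$, followed by (2.9), gives the convergence of the empirical law.

*Step 3: proof of (i).* In this step scores are computed within $\mathcal C$ or within the core. The score of $\hat\theta$ vanishes. By (2.9) and $\sum_id_i^2=O_p(n)$, the average absolute score of $\psi^{(k)}$ tends to zero as $n\to\infty$ and then $k\to\infty$. So on the tree its score at $o$ tends to zero in probability. The law of $\mathcal T$ is unimodular, being a local limit. Hence convergence in probability at the root implies the same at its neighbors, and $\Phi$ satisfies (2.2) on the core.

Let $\Phi'$ be another measurable solution. Approximate it in probability by bounded functions $\Phi'_R$ of the ball of radius $R$. By dominated convergence, the score of $\Phi'_R$ at the root tends to zero in $L^1$. Evaluating $\Phi'_R$ at the vertices of $\mathcal C$ therefore gives a vector whose average absolute score is whp arbitrarily small when $R$ is large.

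By Lemma 3 on $\mathcal C$, this vector is close to $\hat\theta$ plus a constant on all but an arbitrarily small fraction of $\mathcal C$. By (2.9), the same is true with $\psi^{(k)}$ in place of $\hat\theta$. Letting $n$, then $k$ and $R$, tend to infinity shows that $\Phi'-\Phi$ is almost surely constant.

*Step 4: proof of (iii).* Return to the original model. Exchanging the labels $i$ and $j$ changes the laws of at most $2n$ pairs, each by a chi-squared divergence $O(1/n)$. The likelihood ratio therefore has a bounded second moment. For any statistics $g_i\in[0,1]$ that are equivariant under relabeling, it follows that

$$Eg_i\le C\Big(\frac1n\sum_jEg_j\Big)^{1/2}.$$

Apply this to the summands in (2.9), and to the indicators that $i$ belongs to exactly one of $\mathcal C$ and $V_R$. Both local approximations then hold for each fixed subject.

The balls of fixed radius about $1,\dots,r$ converge jointly to those of independent trees with root log merits $x_1,\dots,x_r$. Each root is in its core with positive probability. With the merits erased, each of these trees has a law equivalent to that of $\mathcal T$, because the Poisson intensities at the root are equivalent. So $\Psi_k-m_k\to\Phi$ in probability on each of them, given that its root is in the core. Part (iii) follows. □
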